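# Noise Rectification and the Complexity of Decentralized Resource Allocation in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized subgradient method of Lakshmanan and de Farias, in which $n$ agents with nondifferentiable concave utilities trade $m$ resources over a dynamic network. We ask how many iterations the method needs to reach accuracy $\epsilon$ under the best constant step size and smoothing radius. For fixed $n\ge3$ and $m$, and up to logarithmic factors, the answer is $\epsilon^{-5/2}$ on periodic networks, $\epsilon^{-3}$ on arbitrary networks fixed in advance, and $\epsilon^{-4}$ on networks that react to the allocation. We prove matching upper and lower bounds in all three cases. The lower bounds use networks that are connected at every iteration and have a single intermittent link. This link converts zero-mean sampling noise into a steady flow of resource in the wrong direction.

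**Key words.** decentralized algorithms, resource allocation, randomized smoothing, iteration complexity, ratchet effect

**AMS subject classifications.** 90C25, 90C15, 91B32

## 1. Introduction.

Suppose that $n$ agents divide a bundle $B\in\mathbb R^m$ of resources, and that agent $i$ has a concave, possibly nondifferentiable utility $f_i$. The agents wish to solve

$$\max_{\lambda_1,\dots,\lambda_n\in\mathbb R^m}\ f(\lambda)=\frac1n\sum_{i=1}^n f_i(\lambda_i)\qquad\text{s.t.}\quad\sum_{i=1}^n\lambda_i=B.\tag{1}$$

Lakshmanan and de Farias [9] proposed the update

$$\lambda_i^{t+1}=\lambda_i^t+\frac\gamma n\sum_{j\in N_i(t)}\Big(\nabla f_i(\lambda_i^t+\sigma Z_i^t)-\nabla f_j(\lambda_j^t+\sigma Z_j^t)\Big).\tag{2}$$

Here $N_i(t)$ is the current neighborhood of agent $i$, $\nabla f_i$ is a subgradient, and the $Z_i^t$ are independent standard normal vectors. Each agent quotes a randomly perturbed price, and resources move toward the higher quotes. Every iterate is feasible, and an agent stores nothing but its own allocation.

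The sampling error in each quote has mean zero. Can a changing network nevertheless turn these errors into a systematic flow of resource, and if so, how many iterations does this cost? We show that it can, and that the cost depends on how the network is generated. The table gives the orders of magnitude, omitting logarithms. Its first row is the classical bound for the subgradient method. We prove that the other three rows are attained and cannot be improved.

| Network | Step size $\gamma$ | Iterations |
|---|---|---|
| static | $\epsilon$ | $\epsilon^{-2}$ |
| periodic | $\epsilon^{3/2}$ | $\epsilon^{-5/2}$ |
| arbitrary, fixed in advance | $\epsilon^{2}$ | $\epsilon^{-3}$ |
| reacting to the allocation | $\epsilon^{3}$ | $\epsilon^{-4}$ |

The mechanism is as follows. The allocation of an agent near a kink of its utility fluctuates, and it fluctuates more when the agent has more neighbors. If the kink is asymmetric, a change in the variance shifts the mean. A link that is switched on and off therefore pumps resource, as in the temperature ratchets of statistical physics [11]. The first-order shift of the mean is known for constant-step stochastic gradient methods [3]. We compute the flow produced by three kinds of switching, and we prove that no utilities and no network of the same kind lead to a worse exponent.

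Updates driven by price differences go back to [7]. For differentiable utilities they are analyzed on static networks in [12], and on dynamic networks in [9] and, for one resource, in [4]. Randomized smoothing for centralized methods is studied in [5]. For nondifferentiable utilities, the analysis in [9] rests on the expected improvement of the smoothed objective in one step. With a constant step size, that argument leads to $O(\epsilon^{-4})$ iterations. Our results show that this is exact for networks that react to the allocation, whereas the exponent in the model of [9] is $3$.

The closest work on periodic schedules is that of Xu and Yin [13], who bound the bias of cyclic block stochastic gradients to first order in the step size. For a function smoothed at scale $\epsilon$, their bound gives $O(\epsilon^{-3})$ iterations. We show that the first-order bias cancels over time, which lowers the exponent to $5/2$. If links are drawn independently at each iteration, there is no such bias and smoothing is unnecessary [2]. Methods that store auxiliary variables also have better rates on dynamic networks; see [10] for coupled constraints and [8] for consensus optimization. Our lower bounds concern the update (2) and do not apply to those methods.

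Section 2 defines the three classes of networks. Section 3 states the upper and lower bounds, and section 4 discusses their scope. The proofs are collected in the appendix.

## 2. Communication between agents.

At iteration $t=0,1,\dots$ the agents communicate over an undirected graph $G(t)$. The following condition is that of [9], up to a factor of two in $\kappa$.

**Assumption 2.1.** *The union of any $\kappa$ consecutive graphs is connected.*

A network is *adaptive* if $G(t)$ is a function of $Z^0,\dots,Z^{t-1}$. Such a network may observe $\lambda^t$, but not the current perturbation. It is *oblivious* if the sequence $G(t)$ is deterministic, as in [9]. It is *periodic* if it is oblivious and has period at most $P$, where $P\ge2$ is fixed.

Let $X=\{x\in\mathbb R^{nm}:\sum_ix_i=0\}$. Let $A_t$ be $1/n$ times the Laplacian of $G(t)$, applied to each resource and regarded as an operator on $X$. There are finitely many graphs on $n$ nodes, so for some $\mu=\mu(n)\in(0,1]$,

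$$0\preceq A_t\preceq I,\qquad A_t+\dots+A_{t+\kappa-1}\succeq\mu I.\tag{3}$$

## 3. Decentralized resource allocation with nondifferentiable utilities.

Fix $L,R,\epsilon>0$. We consider the instances that satisfy the following assumptions, where $\|\cdot\|$ is the Euclidean norm.

**Assumption 3.1.** *Each $f_i$ is concave, and its subgradients have $l_1$ norm at most $L$.*

**Assumption 3.2.** *Problem (1) has an optimal solution $\lambda^*$, with value $f^*$. The initial allocation $\lambda^0$ is feasible and $f(\lambda^0)\le f^*-\epsilon$. Every feasible $\lambda$ with $f(\lambda)\ge f(\lambda^0)$ satisfies $\|\lambda-\lambda^*\|\le R$.*

A *tuning* consists of $\gamma>0$, $\sigma\ge0$, a number of iterations $T$, and deterministic weights $w_0,\dots,w_T\ge0$ that sum to one. It *succeeds* on a class of networks if

$$\mathrm E\,f\Big(\sum_{t=0}^Tw_t\lambda^t\Big)\ge f^*-\epsilon$$

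for every instance and every network of the class that satisfy the assumptions above.

Put $K=LR/\epsilon$ and $\Lambda=\log K$. The letters $c,C$ denote positive constants that depend only on $n,m,\kappa,P$ and may change from line to line. Throughout, $K$ is assumed to exceed such a constant. For a symmetric operator $Q$ we write $Q[u]=u^TQu$.

### 3.1. Upper bounds.

We take $\sigma=\epsilon/(8L\sqrt m)$ and $\gamma=\rho\sigma/(L\sqrt n)$, where $\rho$ is still to be chosen. Define

$$x_t=\frac{\lambda^t-\lambda^*}\sigma,\qquad\varphi(x)=\frac{\sqrt n}{\sigma L}\big(f^*-f(\lambda^*+\sigma x)\big),\qquad F(x)=\mathrm E\,\varphi(x+Z),$$

with $Z$ standard normal in $\mathbb R^{nm}$. The function $\varphi$ is convex and $1$-Lipschitz on $\mathbb R^{nm}$. We regard $F$ as a function on $X$ and take its derivatives along $X$. Then (2) becomes

$$x_{t+1}=x_t-\rho A_t\big(\nabla F(x_t)+\xi_t\big),\tag{4}$$

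where $\xi_t$ has conditional mean zero, $\|\xi_t\|\le2$, and $\|x_{t+1}-x_t\|\le\rho$.

The analysis in [9] uses a bound on the Hessian $H=\nabla^2F$. We also need the fact that $H$ varies slowly relative to its own size. The next lemma is a form of generalized self-concordance [1], and a variant of Hamilton's gradient estimate for the heat equation [6].

**Lemma 3.1.** *We have $0\preceq H(x)\preceq I$ and $\|\nabla^3F(x)\|\le2$. Let $K^{-2}\le\rho\le1$, $Q(x)=H(x)+\rho I$, and $M=3\sqrt\Lambda$. Then*

$$|\nabla^3F(x)[u,v,w]|\le M\|w\|\,Q(x)[u]^{1/2}\,Q(x)[v]^{1/2}.\tag{5}$$

**Theorem 3.1.** *The following tunings succeed:*

1. *on periodic networks, $\rho=K^{-1/2}\Lambda^{-2}$ and $T=\lceil K^{5/2}\Lambda^3\rceil$, with output $\frac1T\sum_{t<T}\lambda^t$;*
2. *on oblivious networks, $\rho=K^{-1}\Lambda^{-3}$ and $T=\lceil CK^3\Lambda^3\rceil$, with output $\lambda^T$;*
3. *on adaptive networks, $\rho=cK^{-2}$ and $T=\lceil CK^4\rceil$, with output $\lambda^T$.*

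Part 3 is a high-probability version of the argument of [9]. For parts 1 and 2 we compare (4) with the noiseless iteration over blocks of up to about $\rho^{-2}$ steps.

### 3.2. Lower bounds.

Let $n\ge3$, $B=0$, and $a=32n\epsilon/R$. For a concave function $\psi:\mathbb R\to\mathbb R$, consider the utilities

$$f_1=0,\qquad f_2(\lambda_2)=\psi(\lambda_{21})-a\sum_{j\ge2}|\lambda_{2j}|,\qquad f_i(\lambda_i)=-a\|\lambda_i\|_1\quad(i\ge3).$$

Agent 1 is always linked to every other agent, so Assumption 2.1 holds for every $\kappa$. The only further link is $\{2,3\}$. It is present when $\theta_t=1$ and absent when $\theta_t=0$.

Let $Y_t,Y_t'$ be the amounts of the first resource held by agents 2 and 3, and let $\pi_t,\pi_t'$ be the prices they quote for it. Then $|\pi_t'|\le a$ and

$$Y_{t+1}=Y_t+\frac\gamma n\big((1+\theta_t)\pi_t-\theta_t\pi_t'\big),\qquad Y'_{t+1}=Y'_t+\frac\gamma n\big((1+\theta_t)\pi'_t-\theta_t\pi_t\big).\tag{6}$$

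The main example is the asymmetric kink $\psi_\ell(y)=\ell\min\{qy,-(1-q)y\}$, where $q=\Phi(1)$ and $\Phi$ is the standard normal distribution function. For $\sigma>0$, set $u_t=Y_t/\sigma-1$, $\eta=\gamma\ell/(n\sigma)$, and $\nu=a/\ell$. Then

$$u_{t+1}=u_t+\eta_t(\chi_t+e_t),\qquad\eta_t=(1+\theta_t)\eta,\qquad|e_t|\le\theta_t\nu,\tag{7}$$

where $\chi_t=\pi_t/\ell\in\{q,q-1\}$ has conditional mean $h(u_t)=\Phi(1)-\Phi(1+u_t)$. The next lemma gives conditions under which the flow through the intermittent link overcomes the preference of agent 3.

**Lemma 3.2.** *Let $k=2$, $1$, or $1/2$ for periodic, oblivious, or adaptive networks, respectively. There are absolute constants $\eta_0,c_0,C>0$ with the following property. If $u_0=0$, $\eta\le\eta_0$, and $\nu\le c_0\eta^k$, then there are a switching rule $(\theta_t)$ of the given class and a sign $\varsigma\in\{-1,1\}$ such that*

$$\varsigma\sum_{r<t}\mathrm E[\theta_rh(u_r)]\ge2\nu t-C\eta^{-1/2}\qquad\text{for all }t.\tag{8}$$

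**Theorem 3.2.** *Let $n\ge3$, and let $k$ be as in Lemma 3.2. Every successful tuning has $T\ge cK^{2+1/k}$. That is,*

1. *$T\ge cK^{5/2}$ on periodic networks;*
2. *$T\ge cK^3$ on oblivious networks;*
3. *$T\ge cK^4$ on adaptive networks.*

*Moreover, a successful tuning with $T\le K^5$ has $0<\sigma\le C\epsilon/L$ and $\gamma L/\sigma\le CK^{-1/k}$.*

## 4. Discussion.

Theorems 3.1 and 3.2 determine the complexity of (2) within a constant factor on adaptive networks, and within a factor $O(\log^3K)$ on the other two classes. The choice of step sizes in the light of the network was left open in [9]. For constant parameters, the theorems settle how this choice must depend on the accuracy in the worst case.

The proof of Theorem 3.1 uses only (3) and (4), and never the separability of $f$. It therefore also covers Gaussian-smoothed block coordinate methods for Lipschitz convex functions with bounded level sets. It gives the exponent $5/2$ for cyclic orders and $3$ for deterministic essentially cyclic orders.

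We have not optimized the dependence on $n$, $m$, and $\kappa$. In particular, the constant in Lemma A.1 below is exponential in $nm$, and we do not know whether parts 1 and 2 of Theorem 3.1 hold with polynomial constants. Our lower bounds do not cover parameters $\gamma$ and $\sigma$ that vary during a run.

## Appendix A. Proofs.

### Proof of Lemma 3.1.

Let $u,w$ be unit vectors. The second derivative of $\mathrm E\varphi(x+sZ)$ in direction $u$ is $s^{-1}\mathrm E[(\nabla\varphi(x+sZ)^Tu)(Z^Tu)]$. It is at most $1/s$, and it is nonnegative by convexity. The case $s=1$ gives $0\preceq H\preceq I$.

Denote this second derivative for $s=1/\sqrt2$ by $g(x)$. Then $0\le g\le\sqrt2$ and $H(x)[u]=\mathrm Eg(x+Z/\sqrt2)$. Hence

$$\nabla^3F(x)[u,u,w]=\sqrt2\,\mathrm E\big[g(x+Z/\sqrt2)\,Z^Tw\big].$$

This is at most $2$ in absolute value. Splitting the expectation at $|Z^Tw|=2\sqrt\Lambda$ also bounds it by $2\sqrt{2\Lambda}\,H(x)[u]+2K^{-2}\le MQ(x)[u]$. Since $\nabla^3F(x)[\cdot,\cdot,w]$ is a symmetric bilinear form, (5) follows. □

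Integrating (5) along a segment gives $Q(x+u)\preceq e^{M\|u\|}Q(x)$. Thus, if $\|u\|\le1/M$ and $Q=Q(x)$, Taylor's formula yields

$$\|\nabla F(x+u)-\nabla F(x)-H(x)u\|\le CMQ[u],\tag{9}$$

$$cQ[u]-\rho\|u\|^2\le F(x+u)-F(x)-\nabla F(x)^Tu\le CQ[u],\tag{10}$$

$$\|\nabla F(x+u)-\nabla F(x)\|+M^{-1}\|H(x+u)-H(x)\|\le CQ[u]^{1/2}.\tag{11}$$

### Proof of Theorem 3.1.

Put $b=\sqrt{nm}$ and $D=R/\sigma=8\sqrt m\,K$. Accuracy $\epsilon$ corresponds to $\varphi\le8b$. On $X$ we have $0=\varphi(0)\le\varphi\le F\le\varphi+b$. Moreover, $8b\le\varphi(x_0)\le\|x_0\|\le D$.

In all three cases $\varphi(x_t)\le D+\rho T\le K^3$ for $t\le T$. It therefore suffices to show that the output satisfies $\varphi\le7b$ with probability at least $1-K^{-4}$.

Convexity and Assumption 3.2 give $\|x\|\le D\max\{1,F(x)/\varphi(x_0)\}$ and $\|\nabla F(x)\|\|x\|\ge F(x)-b$. Hence

$$\|\nabla F(x)\|\ge\frac v{4D}\qquad\text{if }F(x)\ge v\text{ and }2b\le v\le2\varphi(x_0).\tag{12}$$

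Also, by (3), every sequence of vectors $p_t\in X$ satisfies

$$\mu\|p_t\|^2\le2\sum_{r=t}^{t+\kappa-1}\big(A_r[p_r]+\|p_r-p_t\|^2\big).\tag{13}$$

We need two lemmas. The first controls the linearized iteration, uniformly in the conditioning of the Hessian.

**Lemma A.1.** *Let $A_t$ satisfy (3), and let $\rho\le c$. Suppose that $0\prec Q_t\preceq2I$ and $e^{-\delta_t}Q_t\preceq Q_{t+1}\preceq e^{\delta_t}Q_t$, where $\sum_t\delta_t\le1$. If $u_{t+1}=(I-\rho A_tQ_t)u_t$, then*

$$\|u_t\|\le C\|u_0\|,\qquad Q_t[u_t]\le\frac{C\|u_0\|^2}{1+\rho t}.$$

The lemma also applies to finite sequences, which can be continued with $A_t=I$ and constant $Q_t$.

*Proof.* Assume that $\|u_0\|=1$. Put $p_t=Q_tu_t$ and $a_t=\exp(-2\sum_{r<t}\delta_r)\,Q_t[u_t]$, so that $e^{-2}Q_t[u_t]\le a_t\le Q_t[u_t]$. For $\rho\le1/2$ we have $Q_t[u_{t+1}]\le Q_t[u_t]-\rho A_t[p_t]$. Therefore

$$a_t-a_{t+1}\ge c\big(\delta_ta_t+\rho A_t[p_t]\big).$$

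We also have $\|u_{t+1}-u_t\|\le\rho A_t[p_t]^{1/2}$ and $\|p_{t+1}-p_t\|\le2\rho A_t[p_t]^{1/2}+C\delta_t\sqrt{a_t}$. Together with (13), these inequalities give

$$\rho\|p_t\|^2\le C(a_t-a_{t+\kappa}),\qquad\|u_{t+\kappa}-u_t\|^2\le C\rho(a_t-a_{t+\kappa}).\tag{14}$$

We now bound the number of times that $\|u_t\|$ can double. Let $t_j$ be the first multiple of $\kappa$ at which $\|u_t\|\ge2^j$. If $(1+2\rho)^\kappa\le3/2$, then $\|u_{t_j}\|\le\frac32 2^j$. Put $r_j=4^{-j}a_{t_j}$, so that $r_{j+1}\le r_j/4$.

We claim that, for a large constant $\Gamma$, the operator $Q_0$ has an eigenvalue in $[r_{j+1}/\Gamma,\Gamma r_j]$ whenever $t_{j+1}<\infty$. Suppose it does not, and let $t\in[t_j,t_{j+1})$ be a multiple of $\kappa$. Write $u_t=u^-+u^+$, where the two terms lie in the spectral subspaces of $Q_0$ below and above that interval. Since $\|u_t\|<2^{j+1}$ and $e^{-1}Q_0\preceq Q_t\preceq eQ_0$,

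$$Q_t[u^-]\le\frac{e\,4^{j+1}r_{j+1}}\Gamma\le\frac{e\,a_t}\Gamma,\qquad\|u^+\|^2\le\frac{Ca_t}{\Gamma r_j}.$$

For large $\Gamma$, the Cauchy–Schwarz inequality gives $p_t^Tu^+=Q_t[u_t]-u_t^TQ_tu^-\ge a_t/2$. Hence $\|p_t\|\ge c\sqrt{\Gamma r_ja_t}$. By (14), $\|p_t\|\|u_{t+\kappa}-u_t\|\le C(a_t-a_{t+\kappa})$. Summing over these $t$, we obtain

$$2^{j-1}\le\sum_t\|u_{t+\kappa}-u_t\|\le\frac C{\sqrt{\Gamma r_j}}\sum_t\frac{a_t-a_{t+\kappa}}{\sqrt{a_t}}\le\frac{2C\sqrt{a_{t_j}}}{\sqrt{\Gamma r_j}}=\frac{2C\,2^j}{\sqrt\Gamma}.$$

This is false for large $\Gamma$, which proves the claim.

If one eigenvalue lies in the intervals with indices $j<j'$, then $4^{j'-j-1}\le r_{j+1}/r_{j'}\le\Gamma^2$. There are fewer than $nm$ eigenvalues, so at most $C$ of the times $t_j$ are finite. Thus $\|u_t\|\le C$.

Consequently $\|p_t\|\ge ca_t$, and (14) gives $a_t-a_{t+\kappa}\ge c\rho a_t^2$. Since $a_t$ is nonincreasing and $a_0\le2$, it follows that $a_t\le C/(1+\rho t)$. □

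Suppose now that the network is oblivious and $K^{-2}\le\rho\le K^{-1/2}$. Let

$$\Delta=\Gamma_1\rho\Lambda^2,\qquad N=\lfloor c_1\rho^{-2}\Lambda^{-3}\rfloor,$$

with constants $\Gamma_1\ge1\ge c_1$ to be chosen. We divide time into consecutive *blocks*. In describing one block, we count time from its start. Let $y_0$ be the current iterate, and let $y_{t+1}=y_t-\rho A_t\nabla F(y_t)$. The length $\tau$ of the block is the first $t$ such that $F(y_t)\le F(y_0)-\Delta$ or $t=N$. Conditionally on the past, both $(y_t)$ and $\tau$ are deterministic.

**Lemma A.2.** *For suitable $\Gamma_1$ and $c_1$, every block satisfies*

$$F(y_\tau)\ge F(y_0)-2\Delta,\qquad\rho\tau\|\nabla F(y_\tau)\|^2\le C\Delta.\tag{15}$$

*With conditional probability at least $1-K^{-10}$, the following hold for all $1\le t\le\tau$:*

$$F(x_t)\le F(y_t)+\Delta/2\le F(y_0)+\Delta/2,\tag{16}$$

$$\|x_t-y_0\|\le1,\quad\|H(x_t)-H(y_0)\|\le CM\sqrt\Delta,\quad\|\nabla F(x_t)\|\le C\sqrt\Delta\big(1+(\rho t)^{-1/2}\big).\tag{17}$$

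*Proof.* In this proof, $C$ does not depend on $\Gamma_1$ or $c_1$. We choose $\Gamma_1$ first and $c_1$ afterwards.

*The noiseless path.* Put $g_t=\nabla F(y_t)$. Since $H\preceq I$ and $\|g_t\|\le1$,

$$\tfrac12\rho A_t[g_t]\le F(y_t)-F(y_{t+1})\le\rho\le\Delta.$$

This gives the first part of (15). For $t\le\tau$ and $c_1\Gamma_1\le1/144$, it also gives

$$\sum_{r<t}\|y_{r+1}-y_r\|\le2\sqrt{\rho t\Delta}\le\frac1{2M}.\tag{18}$$

Hence Lemma A.1 applies to $Q_t=Q(y_t)$. It also applies to the averages $\bar Q_t$ of $Q$ over the segments $[y_t,y_{t+1}]$, $t<\tau$. We have

$$g_{t+1}=(I-\rho\bar Q_tA_t)g_t+\rho^2A_tg_t.$$

The transpose of a product of consecutive factors $I-\rho\bar Q_tA_t$ is a product of the kind treated in Lemma A.1, with time reversed. Such products therefore have norm at most $C$. Since $\rho^2N\le1$, Gronwall's inequality gives $\|g_t\|\le C\|g_r\|$ for $r\le t\le\tau$.

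By (13) and $\|g_{r+1}-g_r\|^2\le\rho^2A_r[g_r]$, we have $\rho\|g_r\|^2\le C(F(y_r)-F(y_{r+\kappa}))$. Summing over disjoint windows of length $\kappa$ in $[0,t]$ yields

$$\rho t\|g_t\|^2\le C\Delta\qquad(t\le\tau).\tag{19}$$

For $t<\kappa$, (19) holds because $\rho\le\Delta$. This completes the proof of (15).

*The deviation.* Put $u_t=x_t-y_t$ and $e_t=\nabla F(x_t)-g_t-Q_tu_t$. Then

$$u_t=-\rho\sum_{r<t}J_{r,t}A_r(\xi_r+e_r),\qquad J_{r,t}=(I-\rho A_{t-1}Q_{t-1})\cdots(I-\rho A_{r+1}Q_{r+1}).$$

Let $W_t=Q_t+I/(\rho t)$. Lemma A.1 gives $\|W_t^{1/2}J_{r,t}\|\le C(\rho(t-r))^{-1/2}$.

Because the network is oblivious, these operators are deterministic. Thus $\rho\sum_{r<t}W_t^{1/2}J_{r,t}A_r\xi_r$ is a sum of martingale differences. The squares of their bounds add up to at most $C\rho\sum_{j\le N}1/j\le C\rho\Lambda$. Apply Azuma's inequality to each coordinate, and take a union bound over $t\le\tau\le K^4$. With probability at least $1-K^{-10}$, all these sums have norm at most $C_1\sqrt\rho\,\Lambda$, for a constant $C_1$.

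On this event we show by induction that

$$W_t[u_t]\le4C_1^2\rho\Lambda^2\qquad(1\le t\le\tau).\tag{20}$$

If (20) holds at time $r$, then $\|u_r\|^2\le4C_1^2c_1/\Lambda\le(2M)^{-2}$ for small $c_1$. By (9), $\|e_r\|\le CM\rho\Lambda^2$. Also $e_0=0$. Hence the terms $e_r$ with $r<t$ contribute at most

$$CM\rho\Lambda^2\sqrt{\rho N}\le C\sqrt{c_1}\sqrt\rho\,\Lambda$$

to $\|W_t^{1/2}u_t\|$. For small $c_1$ this is at most $C_1\sqrt\rho\,\Lambda$, which proves (20).

By (10), (19), and (20),

$$F(x_t)-F(y_t)\le\|g_t\|\|u_t\|+CQ_t[u_t]\le C(\sqrt{\Gamma_1}+1)\rho\Lambda^2.$$

For large $\Gamma_1$ this is at most $\Delta/2$, which proves (16). Finally, (10), (18), and (19) give

$$Q_t[y_0-y_t]\le C\big(2\Delta+\|g_t\|\|y_0-y_t\|+\rho\big)\le C\Delta.$$

Apply (11) at $y_t$, with increments $u_t$ and $y_0-y_t$. Together with (18)–(20), this gives (17). □

In parts 1 and 2 we work on the event that (16) and (17) hold in all blocks that start by time $T$. Its complement has probability at most $(T+1)K^{-10}\le K^{-5}$. On this event a block with $\tau<N$ lowers $F$ by at least $\Delta/2$, and no block raises $F$ by more than $\Delta/2$. Time is again counted from the start of the algorithm, and $p_t=\nabla F(x_t)$.

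*Proof of 1 of Theorem 3.1.* We use the standard change of variables of periodic averaging. Let $\bar A$ be the mean of $A_t$ over a period. By (3), $\bar A\succeq(\mu/\kappa)I$. The operators $S_t=\sum_{r<t}(A_r-\bar A)$ are periodic and bounded. Put $z_t=x_t+\rho S_tp_t$. Since $p_{t+1}-p_t=-\rho H(x_t)A_t(p_t+\xi_t)+O(\rho^2)$, we obtain

$$z_{t+1}-z_t=-\rho\bar Ap_t-\rho\zeta_t+d_t,\qquad d_t=-\rho^2S_{t+1}H(x_t)A_tp_t+O(\rho^3).\tag{21}$$

Here $\zeta_t=(I+\rho S_{t+1}H(x_t))A_t\xi_t$ are bounded martingale differences. By Azuma's inequality, outside a further event of probability $K^{-5}$,

$$\rho\Big\|\sum_{r\in\mathcal I}\zeta_r\Big\|\le1,\qquad\rho\Big|\sum_{r<t}z_r^T\bar A^{-1}\zeta_r\,\mathbf 1\{\|z_r\|\le K\Lambda\}\Big|\le K^2\tag{22}$$

for all intervals $\mathcal I\subset[0,T)$ of length at most $N$ and all $t\le T$. Indeed, the bounds it provides are $C\rho\sqrt{N\Lambda}$ and $C\rho K\Lambda\sqrt{T\Lambda}$, respectively.

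The key cancellation is that every initial segment $\mathcal I\subset[0,T)$ of a block satisfies

$$\Big\|\sum_{r\in\mathcal I}d_r\Big\|\le C\rho.\tag{23}$$

To prove it, first sum (21) over $\mathcal I$. Using (17), (22), and $\|d_r\|\le C\rho^2$, we get $\|\sum_{\mathcal I}p_r\|\le C/\rho$.

Let $H_0$ be the Hessian at the start of the block. The operators $U_r=S_{r+1}H_0A_r$ are periodic; let $\bar U$ be their mean. Since $\|p_{r+1}-p_r\|\le\rho$, summation by parts gives

$$\Big\|\sum_{\mathcal I}(U_r-\bar U)p_r\Big\|\le C(1+\rho N)\le C/\rho.$$

Hence $\|\sum_{\mathcal I}U_rp_r\|\le C/\rho$. By (17) and $\rho N\ge1$,

$$\sum_{\mathcal I}\|H(x_r)-H_0\|\|p_r\|\le CM\Delta\big(N+\sqrt{N/\rho}\big)\le C/\rho.$$

These two bounds and $\rho^3N\le\rho$ prove (23).

Let $J$ be the number of blocks that meet $[0,T)$. At most $T/N+1$ of them have length $N$. Each of the others lowers $F$ by at least $\Delta/2$, while $F\ge0$ and $F(x_0)\le D+b$. Thus $J\le C(T/N+D/\Delta+1)$, and so $\rho J\le CK$.

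Put $\omega_t=\max_{r<t}\|z_r\|$. Within a block, $z_r$ stays within distance $2$ of its initial value. Hence (23) gives, for $t\le T$,

$$\sum_{r<t}z_r^T\bar A^{-1}d_r\le C\rho J\omega_t+C\rho^2T\le CK\omega_t+CK^2.$$

By convexity, $z_r^Tp_r\ge F(x_r)-b-C\rho$. Expand $\bar A^{-1}[z_{r+1}]-\bar A^{-1}[z_r]$ by (21) and sum over $r<t$. If $\omega_t\le K\Lambda$, then (22) applies and yields

$$\|z_t\|^2+2\rho\sum_{r<t}\big(F(x_r)-b\big)\le CK^2+CK\omega_t.\tag{24}$$

Since $F\ge0$ and $\rho T\le2K^2\Lambda$, (24) implies that $\|z_t\|\le CK\sqrt\Lambda\le K\Lambda$. As $\|z_0\|\le D$, induction gives $\omega_T\le CK\sqrt\Lambda$.

Now take $t=T$ in (24) and divide by $2\rho T\ge2K^2\Lambda$. We obtain $\frac1T\sum_{r<T}F(x_r)\le b+C\Lambda^{-1/2}\le2b$. The claim follows because $\varphi$ is convex and $\varphi\le F$.

*Proof of 2 of Theorem 3.1.* Consider a block that starts at a level $F=v\in[4b,2\varphi(x_0)]$. For large $K$ we have $\Delta\le b/2$, so $F(y_\tau)\ge v/2$. By (12) and (15),

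$$\tau\le\frac{C\Delta D^2}{\rho v^2}\le CK^2\Lambda^2<N,$$

since $N=\lfloor c_1K^2\Lambda^3\rfloor$. Thus the block lowers $F$ by at least $\Delta/2$.

The first block starts in this range. Until a block starts below $4b$, the starting levels $v_j\ge4b$ decrease by at least $\Delta/2$ each time. The total length of these blocks is therefore at most

$$\frac{CD^2}\rho\sum_j\frac\Delta{v_j^2}\le\frac{CD^2}\rho\le CK^3\Lambda^3.$$

From then on, by induction, every block starts below $4b+\Delta/2$. By (16), $F(x_T)\le4b+\Delta\le5b$.

*Proof of 3 of Theorem 3.1.* Since $H\preceq I$,

$$F(x_{j+1})\le F(x_j)-\rho A_j[p_j]-\rho p_j^TA_j\xi_j+\rho^2/2.$$

The operator $A_j$ is determined before $\xi_j$ is drawn, and $|p_j^TA_j\xi_j|\le2A_j[p_j]^{1/2}$. By Hoeffding's lemma, $\exp(-p_j^TA_j\xi_j/4-A_j[p_j]/8)$ has conditional mean at most one. Apply Markov's inequality to the products of these variables over intervals. With probability at least $1-T^2K^{-14}\ge1-K^{-5}$, for all $r<t\le T$,

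$$F(x_t)\le F(x_r)-\frac\rho2\sum_{j=r}^{t-1}A_j[p_j]+\frac{\rho^2}2(t-r)+56\rho\Lambda.$$

Suppose that $F(x_j)\ge v$ for $r\le j<t$, where $v\in[4b,2\varphi(x_0)]$. By (12) and (13), each window of length $\kappa$ in $[r,t)$ contributes at least $\mu v^2/(32D^2)-\kappa^3\rho^2$ to the sum. If $\rho K^2$ is a small enough constant, it follows that

$$F(x_t)\le F(x_r)-c\rho(v/D)^2(t-r)+C\rho\Lambda.$$

Thus $F$ passes from a value at most $2v$ to a value below $v$ within $CD^2/(\rho v)$ steps. Summing over $v=4b,8b,16b,\dots$ shows that $F$ drops below $4b$ within $CK^4$ steps. Any later excursion above $4b$ starts below $4b+\rho$, and by the last display it stays below $4b+C\rho\Lambda\le5b$. □

### Proof of Lemma 3.2.

All constants in this proof are absolute, and $\eta\le\eta_0$ is small. Put $\alpha=\Phi'(1)$ and $s=q(1-q)$. Uniformly in $u\in\mathbb R$,

$$h(u)=-\alpha u+\tfrac\alpha2u^2+O(|u|^3),\quad h'(u)=-\alpha+\alpha u+O(u^2),\quad h''(u)=\alpha+O(|u|).\tag{25}$$

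Moreover, $uh(u)\le0$ and $c\min\{|u|,1\}\le|h(u)|\le|u|$. The conditional mean of $\chi_t^2$ is $s+O(|u_t|)$. We begin with a moment bound.

**Lemma A.3.** *If $|e_t|\le\sqrt\eta$ in (7), then for every adaptive rule and every $t$,*

$$\mathrm E\cosh(u_t/\sqrt\eta)\le\max\{\cosh(u_0/\sqrt\eta),\,C\}.$$

*Proof.* Let $V_t=\cosh(u_t/\sqrt\eta)$. Since $|u_{t+1}-u_t|\le4\eta$, Taylor's formula bounds the conditional mean of $V_{t+1}$ by

$$(1+C\eta)V_t-\sqrt\eta\,\big|h(u_t)\sinh(u_t/\sqrt\eta)\big|.$$

Let $\Gamma$ be a large constant, and take $\eta_0\le\Gamma^{-2}$. If $|u_t|\ge\Gamma\sqrt\eta$, the subtracted term is at least $c\Gamma\eta V_t$, so the bound is at most $(1-\eta)V_t$. Otherwise $V_t\le\cosh\Gamma$. In both cases the bound is at most $(1-\eta)V_t+C\eta$, and the lemma follows by induction. □

Under the hypotheses of Lemma 3.2 we therefore have $\mathrm E|u_t|^j\le C\eta^{j/2}$ for $j\le4$. Write $\bar u_t=\mathrm Eu_t$, $v_t=\mathrm Eu_t^2$, and $\bar h_t=\mathrm Eh(u_t)$. For a deterministic rule with $\nu\le\eta$, (7) and (25) give

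$$v_{t+1}-v_t=-2\alpha\eta_tv_t+s\eta_t^2+O(\eta^{5/2}),\tag{26}$$

$$\bar u_{t+1}-\bar u_t=\eta_t\bar h_t+O(\eta\nu)=-\alpha\eta_t(\bar u_t-v_t/2)+O(\eta^{5/2}+\eta\nu).\tag{27}$$

In particular, $|\bar u_t|\le C\eta$ and $|v_{t+1}-v_t|\le C\eta^2$ for such rules.

*The periodic case.* Let $\theta_t=1$ exactly when $t$ is odd. Among the times $t<2J$, let $\Sigma_0$ and $\Sigma_1$ be the sums of $\bar h_t$ over even and odd $t$, respectively, and let $V$ be the sum of $v_t$ over even $t$. Summing (27) and (26) gives

$$\Sigma_0+2\Sigma_1=O(1+\nu J),\qquad V=\frac{5s}{6\alpha}\eta J+O(1+\eta^{3/2}J).\tag{28}$$

For even $t$ we have $u_{t+1}=u_t+\eta\chi_t$. By (25), $h'h=-\alpha h-\alpha^2u^2+O(|u|^3)$. A second-order expansion of $h(u_{t+1})$ therefore gives

$$\bar h_{t+1}-\bar h_t=-\alpha\eta\bar h_t-\alpha^2\eta v_t+\tfrac12\alpha s\eta^2+O(\eta^{5/2}).$$

Sum this over even $t<2J$ and substitute (28). The result is

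$$(3-2\alpha\eta)\Sigma_1=-\tfrac13\alpha s\eta^2J+O\big(1+(\eta^{5/2}+\nu)J\big).$$

For small $\eta_0$ and $c_0$, this proves (8) with $k=2$ and $\varsigma=-1$.

*The oblivious case.* Alternate phases with $\theta_t=0$ and $\theta_t=1$, starting with $\theta_t=0$. Each phase has length $\lceil\Gamma/\eta\rceil$, where $\Gamma$ is a large constant.

Consider a phase in which $\eta_t=\eta'$, and put $v^*=s\eta'/(2\alpha)$. By (26), after $j$ steps of the phase,

$$|v_t-v^*|\le C\eta(1-\alpha\eta)^j+C\eta^{3/2}.$$

Inserting this in (27) shows that at the end of the phase

$$|\bar u_t-v^*/2|\le C\big((1+\Gamma)e^{-\alpha\Gamma}\eta+\eta^{3/2}+\nu\big).$$

The two values of $v^*/2$ differ by $s\eta/(4\alpha)$. Choose $\Gamma$ large, and then $\eta_0$ and $c_0$ small. Then $\bar u_t$ increases by at least $s\eta/(8\alpha)$ during each phase with $\theta_t=1$.

By the first equality in (27), the sum of $\bar h_t$ over such a phase is at least $s/(32\alpha)$, and its sum over any part of the phase is $O(1)$. Thus $\sum_{r<t}\theta_r\bar h_r\ge c\eta t-C$. This proves (8) with $k=1$ and $\varsigma=1$.

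*The adaptive case.* Let $\theta_t=1$ exactly when $u_t>0$. Put

$$\Sigma_+=\sum_{r<t}\mathrm E\big[\theta_r|h(u_r)|\big],\qquad\Sigma_-=\sum_{r<t}\mathrm E\big[(1-\theta_r)|h(u_r)|\big].$$

Summing the expectations in (7) gives $|\Sigma_--2\Sigma_+|\le C(\eta^{-1/2}+\nu t)$.

For small $c_0$ we have $(\chi_r+e_r)^2\ge c$. Squaring (7) then gives $v_{r+1}-v_r\ge-C\eta v_r-C\eta^{3/2}\nu+c\eta^2$, and hence $\sum_{r<t}v_r\ge c\eta t-C$. If $\Gamma\sqrt\eta\le1$, then for all $u$,

$$u^2\le C\Gamma\sqrt\eta\,|h(u)|+\frac{u^4}{\Gamma^2\eta}.$$

Since $\mathrm Eu_r^4\le C\eta^2$, a large constant $\Gamma$ yields $\Sigma_++\Sigma_-\ge c\sqrt\eta\,t-C\eta^{-1/2}$. It follows that

$$3\Sigma_+\ge(c\sqrt\eta-C\nu)t-C\eta^{-1/2}.$$

This proves (8) with $k=1/2$ and $\varsigma=-1$. □

### Proof of Theorem 3.2.

Fix a successful tuning. We may assume that $T\le K^5$. We use the instances of section 3.2. Initially agents 2 and 3 hold $Y_0$ and $Y_0'$ of the first resource, agent 1 holds $-Y_0-Y_0'$, and all other entries are zero.

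Each $\psi$ below has slopes at most $L/2$ in absolute value and satisfies $\psi(0)=0$ and $\psi(y)\le-a|y|$. Since $a=32nL/K$, Assumption 3.1 holds for large $K$. The optimum is $\lambda^*=0$, with $f^*=0$, and every feasible $\lambda$ satisfies

$$-f(\lambda)\ge\frac an\sum_{i\ge2}\|\lambda_i\|_1\ge\frac{16\epsilon}R\|\lambda\|.$$

Hence Assumption 3.2 holds whenever $\epsilon\le-f(\lambda^0)\le16\epsilon$. A holding $|Y'|=R/4$ contributes $8\epsilon$ to $-f$. If $\mathrm EY_t'\ge R/8$ for all $t\le T$, or $\mathrm EY'_t\le-R/8$ for all $t\le T$, then the expected error is at least $4\epsilon$ for every choice of weights.

*Step 1: small steps are slow.* Take $\psi(y)=-a|y|$, $\theta_t\equiv0$, $Y_0=0$, and $Y_0'=R/4$. By (6), $Y_t'\ge R/4-t\gamma a/n$. Success therefore requires

$$T\ge\frac{R^2}{256\gamma\epsilon}.\tag{29}$$

*Step 2: the perturbation cannot be much smaller than the step.* Put $\ell=L/2$ and $\delta=\gamma\ell/n$. For large $K$ we have $a\le\ell/100$. Suppose that $\sigma\le\delta/(40\sqrt\Lambda)$.

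Let $\psi$ have slopes $\ell$, $-\ell/4$, and $-(\ell+a)/2$ on $(-\infty,0)$, $(0,\delta/4)$, and $(\delta/4,\infty)$, respectively. Let $\theta_t=1$ exactly when $t$ is even. Take $Y_0'=R/4$, and take $Y_0\in(0,\delta/100)$ so small that $-f(\lambda^0)\le16\epsilon$.

Consider the event that $Z_{21}^0>0$ and $|\sigma Z_{i1}^t|\le\delta/10$ for $i=2,3$ and all $t<T$. Its probability is at least $1/2-4TK^{-8}\ge1/3$. On this event $\pi_0=-\ell/4$, so

$$-0.51\,\delta\le Y_1\le-0.48\,\delta,\qquad Y_1'\ge R/4+0.23\,\delta.$$

By induction using (6), $\pi_t'=-a$ for $t\ge1$, and the following two steps alternate:

- At odd $t$, $Y_t=Y_1$ and $\pi_t=\ell$. Agent 3 loses at most $0.01\,\delta$.
- At even $t\ge2$, $Y_t=Y_1+\delta$ and $\pi_t=-(\ell+a)/2$. Agent 3 gains at least $0.48\,\delta$.

Thus $Y_t'\ge R/4$ for all $t\le T$ on this event, and the expected error is at least $8\epsilon/3$. This contradiction shows that

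$$\sigma\ge c\gamma L/\sqrt\Lambda.\tag{30}$$

*Step 3: the perturbation cannot be large.* From now on, let

$$\ell=\min\{L/2,\ \eta_0n\sigma/\gamma\},\qquad\psi=\psi_\ell.$$

Then $\eta\le\eta_0$. By (30), $\ell\ge cL/\sqrt\Lambda$ and $\nu\le C\sqrt\Lambda/K$. In particular, $\psi_\ell(y)\le-a|y|$.

Take $\theta_t\equiv0$, $Y_0'=0$, and $Y_0=2n\epsilon/((1-q)\ell)$. Then $-f(\lambda^0)=2\epsilon$, and $e_t=0$ in (7). Suppose that $Y_0\le\sigma/2$, so that $u_0\le-1/2$. For small $\eta_0$, Lemma A.3 and Jensen's inequality give $|\mathrm Eu_t|\le|u_0|$. Hence $\mathrm EY_t\ge Y_0$ for all $t$, and the expected error is at least $2\epsilon$. This contradiction shows that

$$(1-q)\ell\sigma<4n\epsilon.\tag{31}$$

*Step 4: the ratchet.* Suppose that $\nu\le c_0\eta^k$. Take the rule and the sign from Lemma 3.2, and let $Y_0=\sigma$ and $Y_0'=-\varsigma R/4$. By (31), $8\epsilon\le-f(\lambda^0)\le12\epsilon$. By (6) and (8),

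$$-\varsigma\,\mathrm EY_t'\ge\frac R4+\sigma\eta\Big(\varsigma\sum_{r<t}\mathrm E[\theta_rh(u_r)]-2\nu t\Big)\ge\frac R4-C\sigma\sqrt\eta.$$

By (31), $\sigma\le CR\sqrt\Lambda/K$, so the right side is at least $R/8$. This contradicts success.

Hence $\eta^k<\nu/c_0\le C\sqrt\Lambda/K$. For large $K$ this gives $\eta<\eta_0$, so the minimum defining $\ell$ equals $L/2$. Consequently $\nu=64n/K$ and

$$\gamma L/\sigma=2n\eta\le CK^{-1/k}.$$

Also, (31) gives $\sigma\le C\epsilon/L$. Thus $\gamma\le C\epsilon K^{-1/k}/L^2$, and (29) yields $T\ge cK^{2+1/k}$. □
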